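\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmrk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Optimal low-rank approximations of the Coulomb Gibbs kernel\\
in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs kernel of the Coulomb cost vanishes on the diagonal, and it has been suggested that it therefore has no accurate low-rank approximation without a sparse correction. We show that no correction is needed. On a three-dimensional grid with $n$ points and for regularization parameter $\eta\le1$, the smallest rank that achieves relative error $\eps$ in every entry is, up to constant factors,
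\[
\min\big\{n,\ n^{1/3}\eta^{-1}\log(1/\eps)+\eta^3\log^6(1/\eps)\big\},
\]
and this order is attained with non-negative factors. We extend this result to all dimensions and all inverse power costs and, up to logarithms, to all matricizations of the kernel with $m$ marginals. For fixed $m$, $\eta$ and $\eps$, we also reduce the cost of a multi-marginal Sinkhorn iteration from $\cO(n^m)$ to $\cO(n^{(m+2)/3}\log n)$ operations.
\end{abstract}

\section{Introduction}

The strong interaction limit of density functional theory is a multi-marginal optimal transport problem with the Coulomb cost $\sum_{i<j}|x_i-x_j|^{-1}$, where $x_1,\dots,x_m\in\R^3$ are the positions of $m$ electrons~\cite{BDG,CFK}. After discretization on $n$ points and entropic regularization with parameter $\eta>0$, it can be solved by the Sinkhorn algorithm~\cite{BCN}. Every iteration sums over the $n^m$ entries of a scaled Gibbs kernel $\cK$. This tensor is the product, over all pairs of electrons, of the matrix $K(x,y)=\exp(-\eta^{-1}|x-y|^{-1})$.

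For other costs, such sums can be accelerated by exploiting a sparse interaction graph~\cite{Haasler,BaQ} or a cost tensor of low rank~\cite{AB}. Str\"ossner and Kressner~\cite{SK} view the Gibbs kernel as a tensor network, replace its factors by low-rank approximations, and bound the resulting error in terms of the elementwise relative error of the kernel. In their conclusion, they name two obstacles to treating the Coulomb cost in this way. First, the zeros on the diagonal have to be reproduced exactly, which they regard as infeasible unless a sparse term is added. Second, the network, which is built on the complete graph, is expensive to contract. They also point to non-negative approximations as a direction to explore. This raises the question of what rank the Coulomb kernel really requires.

To our knowledge, no bound better than the trivial rank $n$ was known. The zeros alone do not force a large rank, as the matrix $[(i-j)^2]$ has rank three and non-negative rank $\cO(\log n)$~\cite{Hrubes}. However, the entries of $K$ next to the diagonal are as small as $\exp(-n^{1/3}/\eta)$, and they too need relative accuracy. The closest results on relative accuracy for Gibbs kernels are the Nystr\"om approximation of Gaussian kernels by Altschuler et al.~\cite{ABRN} and the positive features of Scetbon and Cuturi~\cite{SC}, which require an integral representation with a bounded likelihood ratio. Neither provides a bound for a singular cost. Approximations of analytic kernels on separated domains~\cite{Moussa,Webb} and hierarchical matrices~\cite{Motamed} compress individual off-diagonal blocks. Low-rank formats have also been developed for the Coulomb potential itself~\cite{BKK} and for multi-marginal transport plans~\cite{CGB}; these do not give relative approximations of $\cK$.

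In this work, we determine the required rank up to constant factors, simultaneously in $n$, $\eta$ and the accuracy (Theorem~\ref{thm:main}). For fixed $\eta$ and fixed accuracy, it is $r\asymp n^{1/3}$, with or without sign constraints on the factors. The reason is that the rapid decay of $K$ towards the diagonal is helpful. Blocks at the same distance from the diagonal can share their factors, because the spurious entries created by sharing appear at larger distances, where $K$ is larger by many orders of magnitude. A block of diameter and distance about $s$ needs rank $(\eta s)^{-3/2}$ when it is approximated and rank $ns^3$ when it is stored exactly. The two quantities balance at $n^{1/3}/\eta$. Theorem~\ref{thm:upper} carries out this construction for arbitrary point sets.

For $m$ electrons, we show that a matricization with $k\le m/2$ row modes requires rank $r^k$ up to logarithms, whereas approximating each of the crossing edges separately yields $r^{k(m-k)}$. In Theorem~\ref{thm:trees}, we address the second obstacle by approximating $\cK$ by a sum of tree-structured tensors. All marginals can then be computed in $nr^{m-1}\asymp n^{(m+2)/3}$ operations up to logarithms. For comparison, contracting the complete graph by fast matrix multiplication as in~\cite{NP} takes at least $n^{2m/3}$ operations. Throughout, $m$ is fixed.

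The paper is organized as follows. Section~\ref{sec:setting} introduces the problem for general inverse power costs and states the rank bounds. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:trees} treats the computation of marginals, and Section~\ref{sec:conclusion} discusses limitations.

\subsection{Notation}

We write $a\lesssim b$ or $a=\cO(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, the constants $c,C>0$ depend only on the parameters $d,p,m$ of Section~\ref{sec:setting}, and they may change from line to line. The Euclidean norm on $\CC^d$ is $|\cdot|$, and $x\cdot y=\sum_ix_iy_i$ involves no conjugation.

An \emph{$\eps$-approximation} of a non-negative matrix or tensor $A$ is a real array $\tilde A$ such that $|\tilde A-A|\le\eps A$ holds elementwise. For $\eps<1$, it is non-negative and has the same zeros as $A$. For a matrix $A$, let $\rank_\eps(A)$ denote the smallest rank of an $\eps$-approximation. Let $\rank^+_\eps(A)$ denote the smallest $R$ for which some $\eps$-approximation equals $UV^T$ with non-negative matrices $U,V$ having $R$ columns. We always write $\eps=e^{-\ell}$ and assume $\ell\ge1$.

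If $f$ is holomorphic with $|f|\le S$ on the ball $|z|\le R$, then its homogeneous Taylor term of degree $j$ is bounded by $S(|z|/R)^j$. Hence the Taylor polynomial $P$ of degree less than $M$ satisfies
\begin{equation}\label{eq:taylor}
|f(z)-P(z)|\le 2S(|z|/R)^M\qquad\text{for }|z|\le R/2.
\end{equation}

\section{Coulomb costs and their Gibbs kernels}\label{sec:setting}

\subsection{Mathematical setting}

Fix a dimension $d\ge1$, an exponent $p>0$ and a number of marginals $m\ge2$. For an integer $N\ge m$, let $h=1/N$ and let $X=\{0,h,\dots,1-h\}^d$ be the grid with $n=N^d$ points. For $0<\eta\le1$, we define
\[
K(x,y)=\exp\big(-\eta^{-1}|x-y|^{-p}\big),\qquad
\cK(x_1,\dots,x_m)=\prod_{i<j}K(x_i,x_j),
\]
with $K(x,x)=0$, and we regard $\cK$ as a tensor indexed by $X^m$. The Coulomb case is $d=3$, $p=1$. The regularized transport cost is
\[
V(\cK)=\eta\min_{\mathcal P}\ \langle\mathcal P,\log\mathcal P-\log\cK\rangle,
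\]
where $\mathcal P$ runs over the probability tensors with $m$ prescribed marginals. The Sinkhorn algorithm accesses $\cK$ only through the marginals of
\begin{equation}\label{eq:scaled}
\cK(x_1,\dots,x_m)\,\gamma_1(x_1)\cdots\gamma_m(x_m)
\end{equation}
for non-negative scaling vectors $\gamma_i$.

Replacing $\cK$ by an $\eps$-approximation changes $\log\cK$ by at most $2\eps$ on its support. It thus changes $V$ by at most $2\eta\eps$ whenever $V$ is finite. Conversely, Dirac marginals at $x_1,\dots,x_m$ give $V(\cK)=-\eta\log\cK(x_1,\dots,x_m)$. Elementwise relative accuracy is therefore both sufficient and necessary for an approximation that is to work for all marginals.

We will use complex extensions of the cost. For $w\in\R^d\setminus\{0\}$ and $\zeta\in\CC^d$ with $|\zeta|\le|w|/5$, we have
\begin{equation}\label{eq:extension}
(w+\zeta)\cdot(w+\zeta)=|w|^2(1+\theta),\qquad|\theta|\le\frac{11|\zeta|}{5|w|}<\frac12 .
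\end{equation}
So the function $|\cdot|^{-p}$ extends holomorphically to these points as $|w|^{-p}(1+\theta)^{-p/2}$. The extension is bounded by $(2/|w|)^p$, and its real part is non-negative when $|\zeta|\le c|w|$.

\subsection{Ranks of the Gibbs kernel}

Let $\cK^{(k)}\in\R^{n^k\times n^{m-k}}$ denote the matricization with rows indexed by $(x_1,\dots,x_k)$. Since $\cK$ is symmetric, it suffices to consider $k\le m/2$. We set
\[
\beta=N^p/\eta,\qquad\rho_1=(\beta\ell)^{1/(p+2)},\qquad
\rho_2=(\eta\ell^{p+1})^{1/p},\qquad r=\min\{N,\rho_1+\rho_2\}^d,
\]
and note that
\begin{equation}\label{eq:regime}
\ell^{p+1}\le\beta\quad\Longleftrightarrow\quad\rho_2\le N\quad\Longleftrightarrow\quad\ell\le\rho_1.
\end{equation}
In the Coulomb case, $r\asymp\min\{n,\ n^{1/3}\ell/\eta+\eta^3\ell^6\}$.

\begin{theorem}\label{thm:main}
Let $N\ge m$, $0<\eta\le1$ and $0<\eps\le1/e$.
\begin{enumerate}
\item[a)] The matrix $K\in\R^{n\times n}$ satisfies $\rank_\eps(K)\asymp\rank^+_\eps(K)\asymp r$.
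\item[b)] For $1\le k\le m/2$, it holds that
$r^k\lesssim\rank_\eps(\cK^{(k)})\le\rank^+_\eps(\cK^{(k)})\lesssim(r\log n)^k$.
\end{enumerate}
\end{theorem}

\section{Non-negative low-rank approximations}\label{sec:upper}

We first treat a single block. The following lemma expands the exponential of an analytic function into Gaussians. Its use of Poisson summation is familiar from Gaussian quasi-interpolation~\cite{MS}. In addition, we need relative accuracy and positive coefficients.

\begin{lemma}\label{lem:gauss}
For $\Lambda>0$ and $\ell\ge1$, there are $\cO\big(((\Lambda+\ell)\ell)^{d/2}\big)$ positive functions $u_a$ on $\R^d$ with the following property. Let $\Phi$ be holomorphic on $\{z\in\CC^d:|z|\le8\}$, real at real points, and bounded by $\Lambda$. Then there are coefficients $v_a>0$ such that
\[
\Big|\sum_au_a(x)v_a-e^{\Phi(x)}\Big|\lesssim e^{-\ell}e^{\Phi(x)}\qquad\text{for all }x\in\R^d\text{ with }|x|\le1.
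\]
\end{lemma}

\begin{proof}
We may assume $\Lambda\ge\ell$. Let $P$ be the Taylor polynomial of $e^\Phi$ of degree less than $M=\lceil8\Lambda\rceil$. By~\eqref{eq:taylor} and the bound on the homogeneous terms,
\begin{equation}\label{eq:P}
|P(z)e^{-\Phi(z)}-1|\le e^{-\ell}\quad(|z|\le4),\qquad|P(z)|\le e^{\Lambda+M|z|}\quad(z\in\CC^d).
\end{equation}
The first and second derivatives of $\Phi$ are $\cO(\Lambda)$ for $|z|\le4$. Hence there is $A\asymp\Lambda$ such that, for all real $x$ with $|x|\le3$ and all $\zeta\in\CC^d$,
\begin{equation}\label{eq:E}
P(x+\zeta)=e^{\Phi(x)+\nabla\Phi(x)\cdot\zeta}\big(1+E_x(\zeta)\big),\qquad|E_x(\zeta)|\le\tfrac32e^{A|\zeta|^2}-1.
\end{equation}
Here we use the first bound in~\eqref{eq:P} for $|\zeta|\le1$ and the second one for $|\zeta|>1$.

Let $\lambda$ be a sufficiently large constant multiple of $A$, and let $g(t)=(\lambda/2\pi)^{d/2}e^{-\lambda|t|^2/2}$. Then
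\[
b(z)=\int_{\R^d}P(z+\ii t)g(t)\,dt
\]
is a polynomial with real coefficients. It satisfies $\int b(z+t)g(t)\,dt=P(z)$, because for independent $t,t'$ with density $g$, the law of $t+\ii t'$ is invariant under multiplication by complex numbers of modulus one. With $\tau=\pi/\sqrt{\lambda\ell}$, we define
\[
u_a(x)=\tau^dg(x-a),\qquad v_a=b(a)\qquad\text{for }a\in\tau\Z^d,\ |a|\le2.
\]
There are $\cO((\lambda\ell)^{d/2})$ such points $a$, and the functions $u_a$ do not depend on $\Phi$.

\paragraph{Accuracy:}
Poisson summation and a shift of the contour give
\[
\sum_{a\in\tau\Z^d}\tau^dg(x-a)b(a)=\sum_{\omega\in(2\pi/\tau)\Z^d}e^{\ii\omega\cdot x-|\omega|^2/(2\lambda)}P(x+\ii\omega/\lambda).
\]
The term $\omega=0$ is $P(x)$. By~\eqref{eq:E} and $\lambda\ge4A$, the term $\omega=2\pi j/\tau$ has modulus at most $\frac32e^{\Phi(x)}e^{-\ell|j|^2}$. So the full sum equals $e^{\Phi(x)}(1+\cO(e^{-\ell}))$. For $|a|>2$ and $|x|\le1$, we have $g(x-a)\le\lambda^{d/2}e^{-\lambda|a|^2/8}$, and~\eqref{eq:P} gives $|b(a)|\le e^{C\Lambda|a|}$. For large $\lambda/\Lambda$, the omitted terms therefore sum to at most
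\[
e^{-2\Lambda}\sum_{a\in\tau\Z^d}\tau^d\lambda^{d/2}e^{-\lambda|a|^2/16}\lesssim e^{-2\Lambda}\le e^{-\ell}e^{\Phi(x)}.
\]

\paragraph{Positivity:}
Let $|a|\le2$, and let $x$ minimize $\Phi(x)+\frac\lambda2|x-a|^2$ over the real ball $|x-a|\le1$. Since $\lambda>4\Lambda$, the minimizer is interior, and $\nabla\Phi(x)=-\lambda(x-a)$. Substituting $t-\ii(x-a)$ for $t$ in the definition of $b(a)$ and using~\eqref{eq:E}, we obtain
\[
b(a)=e^{\lambda|x-a|^2/2}\int P(x+\ii t)e^{\ii\lambda(x-a)\cdot t}g(t)\,dt
=e^{\lambda|x-a|^2/2+\Phi(x)}\int\big(1+E_x(\ii t)\big)g(t)\,dt.
\]
This is positive, because $\int|E_x(\ii t)|g(t)\,dt\le\frac32(1-2A/\lambda)^{-d/2}-1<1$.
\end{proof}

We now merge the blocks into one factorization. The partition below is the one underlying the fast multipole method~\cite{GR}. Grouping distant blocks is known from the recovery of sparse and hierarchical matrices by probing~\cite{CPR,LLY}, and the random groups are superimposed codes~\cite{KS}. In those recovery methods the blocks are separated again afterwards. Here they stay superimposed.

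\begin{theorem}\label{thm:upper}
Let $Z\subset[0,1)^d$ be finite, and let $\mu(s)$ be the largest number of points of $Z$ in an axis-parallel half-open cube of side $s$. For $1\le m'<m$, consider the matrix
\[
F(x,y)=\prod_{i=1}^{m'}K(x,y_i),\qquad x\in Z,\quad y\in Z^{m'}.
\]
For every $0<s\le\min\{1,(\eta\ell)^{-1/p}\}$, it holds that
\[
\rank^+_\eps(F)\lesssim\chi\Big(\mu(s)+\Big(\frac{\ell}{\eta s^p}\Big)^{d/2}\Big)+\rho_2^d,
\]
where $\chi=1$ if $m'=1$ and $\chi=\log(2/s)$ otherwise.
\end{theorem}

\begin{proof}
Let $L=40\sqrt d$ and $c_0=\frac12(3L)^{-p}$, and let $\ell'$ be a large constant multiple of $\ell$. Dyadic cubes of level $j\ge0$ have side $s_j=2^{-j}$. Put $\Lambda_j=1/(\eta s_j^p)$. We call level $j$ \emph{fine} if $c_0\Lambda_j\ge\ell'$, and \emph{coarse} otherwise. Let $J$ be the first fine level with $s_J\le s$. The assumption on $s$ implies $s_J\asymp s$.

\paragraph{Local expansions:}
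Fix a column $y$. A cube $Q$ of level $j$ with center $c_Q$ is \emph{admissible} if $|c_Q-y_i|\ge Ls_j$ for all $i$. Starting from $[0,1)^d$, we subdivide every non-admissible cube of level less than $J$. This yields a partition $\cQ(y)$. Every point of a level-$j$ cube in $\cQ(y)$ is within distance $3Ls_j$ of some $y_i$, since either $j=0$ or the parent cube is not admissible.

To every $Q\in\cQ(y)$ of level $j$, we assign a function $S_{Q,y}(x)=\sum_au_a(x)v_a(Q,y)$ on all of $Z$. If $Q$ is admissible, then by~\eqref{eq:extension}, Lemma~\ref{lem:gauss} applies to $\Phi(z)=\log F(c_Q+\sqrt d\,s_jz,y)$ with parameters $m\Lambda_j$ and $\ell'$. We extend the resulting functions $u_a$ periodically from $Q$ to all cubes of level $j$. If $Q$ is not admissible, then $j=J$. We number the points of $Z$ within each cube of level $J$ and let $u_a$ be the indicator function of all points with number $a$. The coefficient $v_a(Q,y)$ is the value of $F(\cdot,y)$ at the $a$th point of $Q$, or zero if there is no such point.

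In both cases, the functions $u_a$ depend only on the level and on which case applies. Moreover,
\begin{equation}\label{eq:S}
S_{Q,y}=\big(1+\cO(e^{-\ell'})\big)F(\cdot,y)\ \text{ on }Q\cap Z,\qquad
S_{Q,y}\lesssim\sup_QF(\cdot,y)\le e^{-2c_0\Lambda_j}\ \text{ on }Z.
\end{equation}

\paragraph{Grouping of cubes:}
Call a cube of level $j$ \emph{close} to $y$ if it contains a point within distance $3L(2m')^{1/p}s_j$ of some $y_i$. Each level has at most $t=\cO(1)$ close cubes, and they include the cubes of $\cQ(y)$ on this level. If $x$ lies in no close cube of level $j$, then
\begin{equation}\label{eq:far}
F(x,y)\ge e^{-c_0\Lambda_j}.
\end{equation}
We choose a family $\cG_j$ of unions of level-$j$ cubes such that, for every $y$ and every close cube $Q$ of level $j$, some $G(Q,y)\in\cG_j$ contains $Q$ and no other close cube of this level. On coarse levels, we take the individual cubes. On fine levels with $m'=1$, we take the residue classes of the integer coordinates of the cubes modulo a large constant. On fine levels with $m'>1$, we take random unions, which contain each cube independently with probability $1/2$. Such a union contains a given cube and avoids at most $t-1$ given others with probability at least $2^{-t}$. There are at most $2^{jdt}$ such requirements, so $\cO(j+1)$ independent unions meet all of them with positive probability. Thus $|\cG_j|\lesssim\chi$ on all fine levels $j\le J$. We define
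\[
\tilde F(x,y)=\sum_{Q\in\cQ(y)}\mathbf 1_{G(Q,y)}(x)\,S_{Q,y}(x).
\]

\paragraph{Bound for the error:}
The cube of $\cQ(y)$ containing $x$ contributes $(1+\cO(e^{-\ell'}))F(x,y)$. Any other cube contributes only if its level $j$ is fine and $x$ lies in no close cube of level $j$. By~\eqref{eq:S} and~\eqref{eq:far}, its contribution is then $\cO(e^{-c_0\Lambda_j})F(x,y)$. There are at most $t$ cubes per level, and on the fine levels $c_0\Lambda_j$ grows geometrically from a value of at least $\ell'$. Hence $|\tilde F-F|\le Ce^{-\ell'}F$ with $C$ independent of $\ell'$. For a suitable $\ell'\asymp\ell$, this is at most $\eps F$.

\paragraph{Bound for the rank:}
Every column of $\tilde F$ is a non-negative combination of the non-negative functions $\mathbf 1_Gu_a$, which do not depend on $y$. Their number is at most a constant times
\[
\chi\mu(s)+\chi\sum_{j\le J\text{ fine}}(\Lambda_j\ell)^{d/2}+\sum_{j\text{ coarse}}s_j^{-d}\ell^d
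\lesssim\chi\mu(s)+\chi(\Lambda_J\ell)^{d/2}+(\eta\ell)^{d/p}\ell^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For $r=n$ the bounds are trivial. Otherwise $\rho_1,\rho_2<N$, and $\ell\le\rho_1$ by~\eqref{eq:regime}. Let $s=c\rho_1h$, so that $\eta s^p=c^p\ell/\rho_1^2\le c^p/\ell$. For small $c$, Theorem~\ref{thm:upper} applies with $Z=X$, $m'=m-k$ and accuracy $\eps/(2k)$. Since $\mu(s)\lesssim\rho_1^d$, it yields an approximation $\tilde F$ of non-negative rank $\cO(\chi r)$. Here $\chi\lesssim\log n$, and $\chi=1$ for $m=2$. Up to non-negative row and column scalings, $\cK^{(k)}$ has the entries $\prod_{i\le k}F(x_i,y)$ with $y=(x_{k+1},\dots,x_m)$. Replacing $F$ by $\tilde F$ and expanding the product gives an $\eps$-approximation of non-negative rank $\cO((\chi r)^k)$.
\end{proof}

\section{Lower bounds for the rank}\label{sec:lower}

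We again start with a single block. A diagonally dominant submatrix gives the correct bound for constant accuracy. To capture the dependence on $\ell$, we find a larger diagonally dominant matrix at complex points, modeled on the Gram matrix of coherent states~\cite{Bargmann}, and reach these points from the grid by interpolation.

\begin{lemma}\label{lem:lower}
Let $\Phi(x,y)$ be holomorphic for $x,y\in\CC^D$ with $|x|,|y|\le1$, and real at real points. Assume that $|\Phi|\le\Gamma$ and that $\nabla_x\nabla_y\Phi(0,0)$ has an inverse of norm at most $\Gamma$. For $\lambda,\tau>0$, let $A$ be the matrix with entries $e^{\lambda\Phi(x,y)}$, where $x,y\in\tau\Z^D$ and $|x|,|y|\le1$. Then
\[
\rank_\eps(A)\gtrsim\rho^D,\qquad\rho=\min\big\{\tau^{-1},\sqrt{\lambda\ell},\lambda\big\},
\]
with a constant depending only on $D$ and $\Gamma$.
\end{lemma}

\begin{proof}
In this proof, all constants depend only on $D$ and $\Gamma$. Since $A\ne0$, we may assume that $\rho$ is large. By scaling the rows, we may also assume $\Phi(x,0)=0$. Cauchy's estimates then give $\|\nabla_x^2\Phi\|\le1/4$ for $|x|,|y|\le c$. By the implicit function theorem, there is a map $Y(x,\xi)$, defined on a ball of constant radius, such that
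\[
\nabla_x\Phi(x,Y(x,\xi))=\xi,\qquad Y(0,0)=0.
\]
It is real at real points and has Lipschitz constant $\cO(1)$. The constants $c_1,c_2$ below are taken so small that all points that occur lie in these neighborhoods.

For real $u$, define $G_u(x,y)=\Phi(x,y)-\Phi(u,y)-\frac12(x\cdot x-u\cdot u)$. Expanding in $x$ gives
\begin{equation}\label{eq:G}
G_u(x,y)=(\nabla_x\Phi(u,y)-u)\cdot(x-u)-\tfrac12(x-u)\cdot(x-u)+R,\qquad|R|\le\tfrac18|x-u|^2,
\end{equation}
where $|\nabla_x\Phi(u,y)-u|\lesssim|y-Y(u,u)|$. For real $u'$, it follows that
\begin{equation}\label{eq:decay}
\re G_u(x,y)\le-\tfrac14|u'-u|^2+Ct^2\qquad\text{if }|x-u'|\le t\text{ and }|y-Y(u,u)|\le t.
\end{equation}
Let $\tilde A$ be an $\eps$-approximation of $A$, and put $q=c_2\rho^2/\lambda$. We first assume $q\ge1$. The constants are chosen in the order $c_1,C_0,C_1,C_2,c_2$.

\paragraph{A matrix at complex points:}
Let $\delta=\sqrt{q/\lambda}\le\sqrt{c_2}$ and $\sigma=C_0/\sqrt\lambda$. We enumerate the points $x_a=u_a+\ii v_a$ with $u_a,v_a\in\sigma\Z^D$, $|u_a|\le c_1$ and $|v_a|\le\delta$. Their number is $\gtrsim(\delta/\sigma^2)^D\asymp\rho^D$. Put
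\[
y_b=Y(x_b,\overline{x_b}),\qquad w_b=Y(u_b,u_b),\qquad
B_{ab}=\exp\big(\lambda G_{u_b}(x_a,y_b)-\lambda|v_a|^2\big).
\]
The point $w_b$ is real, and $|y_b-w_b|\lesssim\delta$. By~\eqref{eq:G}, we have $|B_{bb}|\ge e^{-Cq}$. Up to a term independent of $a$, the quantity $\lambda^{-1}\log|B_{ab}|$ equals $\re\Phi(x_a,y_b)-\frac12|x_a|^2$. Expanding at $x_b$, where $\nabla_x\Phi(x_b,y_b)=\overline{x_b}$, yields
\[
|B_{ab}|\le|B_{bb}|\exp\big(-\tfrac38\lambda|x_a-x_b|^2\big).
\]
For large $C_0$, we conclude that
\begin{equation}\label{eq:dominant}
\sum_{a\ne b}|B_{ab}|\le\tfrac12|B_{bb}|.
\end{equation}

\paragraph{Interpolation from the grid:}
Let $M=\lceil C_2q\rceil$. For small $c_2$, we have $\delta/M\ge(2C_2\sqrt{c_2}\rho)^{-1}\ge\tau$. For each of the $2D$ coordinates of $(u_a,w_b)$, we can thus choose $M$ equispaced nodes in $\tau\Z$ with spacing at least $\delta/M$, all within $2\delta$ of this coordinate. The nodes for $x$ depend only on $a$ and those for $y$ only on $b$. We evaluate the tensor product interpolant of $f_b=\exp(\lambda G_{u_b})$ at $(x_a,y_b)$. In each coordinate, the moduli of the Lagrange weights sum to at most
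\[
\sum_{j=0}^{M-1}\frac{(C\delta)^{M-1}}{(\delta/M)^{M-1}j!\,(M-1-j)!}=\frac{(2CM)^{M-1}}{(M-1)!}\le e^{2CM}.
\]
So the moduli of all weights sum to at most $e^{CM}$, with $C$ independent of $C_1,C_2,c_2$. On the complex ball of radius $C_1\delta$ around $(u_a,w_b)$, inequality~\eqref{eq:decay} gives
\[
|f_b|\le S_{ab}:=\exp\big(CC_1^2q-\tfrac\lambda4|u_a-u_b|^2\big).
\]
Interpolation is exact for polynomials of degree less than $M$. By~\eqref{eq:taylor}, its error is at most $2(1+e^{CM})(C/C_1)^MS_{ab}$, which is at most $e^{-M}S_{ab}$ for large $C_1$.

At a node $(x,y)$, the value of $f_b$ is $A_{xy}$ times a function of $x$ and a function of $(b,y)$. Replace $A_{xy}$ by $\tilde A_{xy}$ in the interpolation formula and multiply by $e^{-\lambda|v_a|^2}$. This defines a matrix of the form $\tilde B=L\tilde AR^T$, with complex matrices $L$ and $R$, such that
\[
|\tilde B_{ab}-B_{ab}|\le\big(e^{-M}+e^{CM-\ell}\big)S_{ab}\le2e^{-M}S_{ab}.
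\]
The last step holds for small $c_2$, since $q\le c_2\ell$. There are $\cO(q^{D/2})$ possible values of $v_a$, so $\sum_aS_{ab}\le e^{Cq}$ with $C$ independent of $C_2$ and $c_2$. For large $C_2$, this gives $\sum_a|\tilde B_{ab}-B_{ab}|<\frac12|B_{bb}|$. By~\eqref{eq:dominant}, $\tilde B$ is strictly diagonally dominant by columns. Hence $\rank\tilde A\ge\rank\tilde B\gtrsim\rho^D$.

\paragraph{The case $q<1$:}
Now $\rho\lesssim\sqrt\lambda$. Together with $\tau\le1/\rho$, this lets us choose a multiple $\sigma\asymp1/\rho$ of $\tau$ for which $\sigma/\tau$ and $\sigma\sqrt\lambda$ exceed a large constant. Let $u_a$ run over the points of $\sigma\Z^D$ with $|u_a|\le c_1$, and let $y_b$ be a grid point nearest to $Y(u_b,u_b)$. The matrix $[\exp(\lambda G_{u_b}(u_a,y_b))]$ has order $\gtrsim\rho^D$ and arises from $A$ by selecting and scaling rows and columns. Its diagonal entries equal one. By~\eqref{eq:decay}, the other entries are at most $\exp(-\lambda|u_a-u_b|^2/8)$, and they sum to at most $1/4$ in every column. It therefore remains strictly diagonally dominant under relative perturbations of size $\eps\le1/e$.
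\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
It suffices to treat b), since $K=\cK^{(1)}$ for $m=2$. If $\ell^{p+1}>\beta$, we decrease $\ell$ to $\beta^{1/(p+1)}$. This preserves $r=n$ and does not increase $\rank_\eps$. So we may assume the inequalities in~\eqref{eq:regime}. With $D=dk$, we need to establish the two lower bounds $\min\{N,\rho_1\}^D$ and $\rho_2^D$. Note that $\cK\ne0$, so the rank is at least one.

\paragraph{Blocks:}
Let $s$ be a multiple of $h$. Let $z_1,\dots,z_m\in X$ satisfy $z_{k+i}=z_i+10se_1$ for $i\le k$, where $e_1$ is the first unit vector. Assume that all other mutual distances, and the distances to the boundary of the unit cube, are at least $B_0s$ for a large constant $B_0$. For a multiple $\tau$ of $h/s$, the associated \emph{block} is the submatrix of $\cK^{(k)}$ given by
\[
x_i=z_i+s\xi_i,\quad x_{k+i}=z_{k+i}+s\upsilon_i\quad(i\le k),\qquad x_j=z_j\quad(j>2k),
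\]
where $\xi,\upsilon\in\tau\Z^D$ and $|\xi|,|\upsilon|\le1$. Its entries are $e^{\lambda\Phi(\xi,\upsilon)}$ with $\lambda=1/(\eta s^p)$. By~\eqref{eq:extension}, $\Phi$ is holomorphic and $\cO(1)$ for complex $|\xi|,|\upsilon|\le1$. Its mixed Hessian at zero has the $d\times d$ diagonal blocks $10^{-p-2}p\diag(p+1,-1,\dots,-1)$, and its other entries are $\cO(B_0^{-p-2})$. Hence Lemma~\ref{lem:lower} applies to all blocks with the same constant $\Gamma$. Blocks exist whenever $s$ is below a small constant.

\paragraph{Bound involving $\rho_1$:}
We may assume that $\min\{N,\rho_1\}$ is large. Take $s=\lfloor c\min\{N,\rho_1\}\rfloor h$ and $\tau=h/s$. Then $\lambda\ge\beta\rho_1^{-p}=\rho_1^2/\ell\ge\rho_1$. So the minimum in Lemma~\ref{lem:lower} equals $\tau^{-1}\asymp\min\{N,\rho_1\}$, which proves the first bound.

\paragraph{Bound involving $\rho_2$:}
If $\eta\ell=\cO(1)$, then $\rho_2=\ell(\eta\ell)^{1/p}\lesssim\min\{N,\rho_1\}$ by~\eqref{eq:regime}, and we are done. So let $\eta\ell$, and with it $\ell$, be large. We show that the ranks of many blocks add up.

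Let $\kappa=1/(2\Gamma+2)$, and let $s$ be $(\kappa\eta\ell)^{-1/p}$ rounded up to a multiple of $h$. As $\rho_2\le N$, the value before rounding is at least $\ell h$. Thus $s$ is small, $2^{-p}\kappa\ell\le\lambda\le\kappa\ell$, and we can choose $\tau\in[1/\lambda,2/\lambda]$. Every block has order at most $(3\lambda)^D$ and entries at least $e^{-\Gamma\lambda}$. Put $\theta=e^{-(\Gamma+1)\lambda}\ge e^{-\ell/2}$. Discarding all singular values up to $\theta$ gives an $e^{-\lambda}$-approximation of the block. By Lemma~\ref{lem:lower}, every block therefore has at least $c_1\lambda^D$ singular values above $\theta$.

Choose the points $z_i$ with $i\le k$ or $i>2k$ at distance at least a constant $c_2$ from each other and from the boundary. Let $B$ be a large integer constant. For every $b=(b_1,\dots,b_k)\in\Z^D$ with $Bs|b|\le c_2/10$, we obtain a block by moving both $z_i$ and $z_{k+i}$ by $Bsb_i$. The number of these blocks is $\nu\asymp s^{-D}$. Their rows and columns form a submatrix $A$ of $\cK^{(k)}$. Its block diagonal part $A_0$ has at least $\nu c_1\lambda^D$ singular values above $\theta$.

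In the off-diagonal block $(b,b')$, choose $i$ maximizing $|b_i-b_i'|$. Then $x_i$ has distance $\gtrsim Bs|b-b'|$ from all other points $x_j$, with a constant independent of $B$. By the discussion of~\eqref{eq:extension}, the entries are holomorphic and bounded by one as functions of the first coordinate of $\xi_i$ on a disc of radius $cB|b-b'|$. Expanding in this coordinate to degree less than $M$ gives $A=A_0+A_1+A_2$, where $A_1$ contains the Taylor polynomials and $A_2$ the remainders. In each block row, the columns of $A_1$ lie in a space of dimension at most $kM(3\lambda)^{D-1}$. For $M=\lfloor c_3\lambda\rfloor$ with small $c_3$, we thus have $\rank A_1\le\frac12\nu c_1\lambda^D$. By~\eqref{eq:taylor}, the absolute row and column sums of $A_2$, and hence its spectral norm, are at most
\[
2(3\lambda)^D\sum_{b\in\Z^D\setminus\{0\}}(cB|b|)^{-M}\le\theta/3
\]
for large $B$ and $\lambda$.

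Finally, let $\tilde A$ be an $\eps$-approximation of $A$. The entries of $A$ are at most one, and its order is $\cO((\lambda/s)^D)=\cO(\ell^{D+D/p})$. So $\tilde A-A$ has spectral norm at most $\theta/3$ for large $\ell$. The matrix $\tilde A-A_1$ is then within $2\theta/3$ of $A_0$, and its rank is at least $\nu c_1\lambda^D$. We conclude that $\rank\tilde A\ge\frac12\nu c_1\lambda^D\asymp(\lambda/s)^D\asymp\rho_2^D$.
\end{proof}

\begin{rmrk}
A sparse correction near the diagonal does not improve the order of the storage. Let $m=2$ and $\rho_2\le\rho_1\le N$. The bound involving $\rho_1$ only uses entries with $|x-y|\ge8s\asymp\rho_1h$. It therefore remains valid when the entries with $|x-y|<8s$, whose number per row is already of order $r$, may be corrected freely.
\end{rmrk}

\section{Contracting the tensor network}\label{sec:trees}

Following~\cite{SK}, we can insert the factorization from Theorem~\ref{thm:main}\,a) into every edge of the tensor network of $\cK$. For $m=3$, the marginals of~\eqref{eq:scaled} then cost $\cO(nr^2)$ operations. For general $m$, a balanced cut of this network crosses about $m^2/4$ edges of rank $r$. The following theorem avoids such cuts and reaches $nr^{m-1}$ operations, up to logarithms, for every $m$.

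\begin{theorem}\label{thm:trees}
Under the assumptions of Theorem~\ref{thm:main}, $\cK$ has an $\eps$-approximation $\tilde\cK$ that is a sum of $\cO((\ell^{2d}r)^{m-1})$ tensors of the form
\begin{equation}\label{eq:tree}
\prod_{(i,j)\in T}f_{ij}(x_i-x_j),
\end{equation}
where $T$ is a spanning tree on $\{1,\dots,m\}$ and $f_{ij}\ge0$. Given coefficients that do not depend on the scaling vectors, all marginals of~\eqref{eq:scaled} with $\tilde\cK$ in place of $\cK$ can be computed by
\[
\cO\big(nr^{m-1}\ell^{2d(m-1)+1}\log n\big)
\]
additions and multiplications of non-negative numbers.
\end{theorem}

\begin{proof}
Let $M=\lceil C_0\ell\rceil$ with a large constant $C_0$. For a configuration $x$ of distinct points, define
\[
\pi_T(x)=\prod_{(i,j)\in T}|x_i-x_j|^{-M},\qquad\omega_T=\frac{\pi_T}{\sum_{T'}\pi_{T'}},
\]
so that $\cK=\sum_T\omega_T\cK$. We call $x$ \emph{good} for $T$ if its points are distinct and $|x_a-x_b|\le2|x_i-x_j|$ whenever $(a,b)$ is an edge on the path from $i$ to $j$ in $T$. If this inequality fails, exchanging $(a,b)$ for $(i,j)$ shows that $\omega_T(x)\le2^{-M}$.

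\paragraph{Patches:}
Let $\delta(s)=\kappa\ell^{-1}(\eta s^{p+2})^{1/2}$, where the small constant $\kappa$ is chosen after $C_0$. For $s=\cO(1)$, we have $\delta(s)\lesssim\kappa s/\ell$. We split the non-zero differences of grid points into the shells $s\le\|w\|_\infty<2s$ with $s=h,2h,4h,\dots$. We split each shell into $\cO(\min\{s/h,s/\delta(s)\}^d)$ boxes of lattice points with sides at most $\delta(s)$, where single points are allowed. Since $s/\delta(s)\asymp\ell\beta^{1/2}(s/h)^{-p/2}$, these counts decay geometrically on both sides of $s/h=(\ell^2\beta)^{1/(p+2)}\le\ell\rho_1$. The total number of boxes is thus $\cO(\min\{N,\ell\rho_1\}^d)=\cO(\ell^dr)$.

A \emph{patch} consists of a tree $T$ and one box for each of its edges. It contains the configurations whose edge differences lie in these boxes. We keep the patches that contain a configuration $x^0$ that is good for $T$.

\paragraph{Expansion on a patch:}
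For an edge $e$ whose box lies in the shell $s_e$, write the edge difference as the lower corner of the box plus $\delta(s_e)t_e$. This defines coordinates $t\in[0,1]^D$ with $D=d(m-1)$, and every difference $x_i-x_j$ is an affine function of $t$. Let $t$ be complex with $\|t\|_\infty\le2$. Since $x^0$ is good, $x_i-x_j$ differs from $w=x_i^0-x_j^0$ by $\cO(\delta(|w|))=\cO(\kappa|w|/\ell)$, with constants independent of $\kappa$. In particular, the patch contains no configuration with coinciding points.

By~\eqref{eq:extension}, the extension of $|x_i-x_j|^{-M}$ equals $|w|^{-M}(1+\cO(\kappa))$. The extension of $\eta^{-1}|x_i-x_j|^{-p}$ differs from its linearization at $w$ by $\cO(\eta^{-1}|w|^{-p-2}\delta(|w|)^2)=\cO(\kappa^2)$. For small $\kappa$, it follows that
\[
\omega_T\cK=e^{\alpha(t)}\big(1+E(t)\big),
\]
where $\alpha$ is affine with real coefficients, and $E$ is holomorphic with $|E|\le2^{-D-1}$ for $\|t\|_\infty\le2$. The Taylor coefficient of $E$ with multi-index $a$ is real and has modulus at most $2^{-D-1-\|a\|_1}$. So the moduli of all coefficients sum to at most $1/2$. Truncating $1+E$ at degree $M$ in each variable causes a relative error $\cO(2^{-M})$ on $[0,1]^D$.

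In the Bernstein basis $\binom Mjt^j(1-t)^{M-j}$, the monomial $t^a$ with $a\le M$ has the coefficients $\binom ja/\binom Ma\in[0,1]$, which all equal one for $a=0$. Hence the truncation of $1+E$ has coefficients at least $1/2$ in the tensor product Bernstein basis. Multiplying by $e^{\alpha(t)}$ and by the indicator functions of the boxes gives $(M+1)^D$ terms of the form~\eqref{eq:tree}.

Let $\tilde\cK$ be the sum of these terms over all kept patches. Their number is as claimed, and $\tilde\cK$ vanishes when two points coincide. A configuration of distinct points lies in exactly one patch for each $T$. Either this patch is kept and contributes $(1+\cO(2^{-M}))\omega_T\cK$, or the configuration is not good and $\omega_T\le2^{-M}$. Thus $\tilde\cK$ is an $\eps$-approximation for large $C_0$.

\paragraph{Bound for the number of operations:}
Passing messages along $T$ in both directions gives all marginals of a scaled term~\eqref{eq:tree} by $2(m-1)$ matrix-vector products and $\cO(n)$ further multiplications. Up to a constant, each matrix $[f_{ij}(x-y)]$ is a Kronecker product of $d$ matrices of order $N$ with entries
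\[
\mathbf 1_I(x-y)\,e^{\alpha x}e^{-\alpha y}\,t^j(1-t)^{M-j},
\]
where $I$ is an interval, $\alpha\in\R$, and $t=t(x-y)$ is affine with values in $[0,1]$ on $I$. The exponentials are diagonal scalings. For each $x$, the indices $y$ with $x-y\in I$ form a disjoint union of $\cO(\log N)$ dyadic index intervals. On each of them, $t$ and $1-t$ are non-negative affine functions of $y$. So $t^j(1-t)^{M-j}$ is a non-negative combination of the $M+1$ Bernstein polynomials of this interval, or a constant if the interval is a single point. Computing the inner products of a vector with these polynomials on all dyadic intervals, and combining them for all $x$, takes $\cO(MN\log N)$ operations on non-negative numbers. The same holds for the transpose. Each term~\eqref{eq:tree} therefore costs $\cO(\ell n\log n)$ operations.
\end{proof}

\begin{rmrk}
Up to powers of $\ell$ and $\log n$, no tensor train with dense cores can improve on Theorem~\ref{thm:trees}. Consider any $\eps$-approximation of $\cK$ in this format. By Theorem~\ref{thm:main}\,b), the two ranks adjacent to the core $j=\lceil m/2\rceil$ are $\gtrsim r^{j-1}$ and $\gtrsim r^{m-j}$. This core alone has $\gtrsim nr^{m-1}$ entries.
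\end{rmrk}

\section{Conclusion}\label{sec:conclusion}

The singularity of the Coulomb cost does not rule out low-rank approximations of its Gibbs kernel. For fixed regularization and accuracy, non-negative factors of rank $\cO(n^{1/3})$ reproduce every entry to relative accuracy, including the zeros, and factors of arbitrary sign cannot improve this order. The same quantity governs all matricizations of the multi-marginal kernel, and it leads to Sinkhorn iterations with $\cO(n^{(m+2)/3}\log n)$ operations.

These results have several limitations. The constants in our constructions are large, and we have not tested the constructions numerically. Theorem~\ref{thm:trees} bounds the cost of one iteration, which remains exponential in $m$; it does not address the setup cost or the number of iterations. The lower bounds concern approximations that are accurate for all marginals. For a fixed marginal without strong concentration, optimal plans of the unregularized problem avoid a neighborhood of the diagonal~\cite{BCD}, and smaller ranks may suffice. Finally, we do not know whether the factor $\log n$ in Theorem~\ref{thm:main}\,b) is needed for $m\ge3$.

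\end{document}
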